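\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{result}{Result}

\begin{document}

\title{A convex empirical likelihood approach to fitting nonignorable selection models in voluntary samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a nonignorable logistic selection model can be fitted by convex optimization, without a model for the outcomes. The usual calibration equations are not the gradient of a loss and can have several roots. We relax them to one matrix inequality and maximize the empirical likelihood criterion over the model weights. The relaxation is exact when the volunteers' mean, or another pilot value, lies in the interior of a convex hull of nonvolunteers' means. It is not exact when that value lies outside the hull. Under the interior condition, the estimator is root-$N$ consistent and, for bounded data, can be computed in polynomial time with any number of outcomes. If the boundary of the hull is allowed, no polynomial-time method can recover the parameter unless $\mathrm{NP}=\mathrm{RP}$, even when the parameter is identified. The same geometry gives a sharp bound on the number of observationally equivalent parameter values.
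\end{abstract}

\section{Introduction}

People who volunteer for a survey tend to differ from those who do not. Weighting on auxiliary variables can remove the resulting bias when selection is ignorable given those variables. If participation also depends on the study variables, the selection mechanism has to be modelled. A standard approach assumes a logistic propensity score (PS) model and estimates its parameter by calibration \citep{kott,wang}. Building on \citet{qin}, \citet{km} use the fitted PS to construct empirical likelihood (EL) weights.

Every later step depends on finding the right root of the calibration equations. \citet{km} point out that the Jacobian of these equations is not symmetric, so that Newton's method can be unstable. They suggest minimizing the squared norm of the equations, but that criterion is not convex in general. \citet{liu} adapted the method to two samples and met multiple roots in as many as 48 of 500 replicates. They, and \citet{li}, avoid the equations by modelling the outcome among the volunteers. Without an outcome model, identification is usually obtained from completeness \citep{dhault,lee} or from a monotone likelihood ratio \citep{wang,beppu}. The former excludes a finite instrument with a continuous outcome, and the latter concerns a single outcome.

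In this paper, motivated by the smoothed propensity weight of \citet{km}, we ask whether the first step can be made a convex problem. No loss averaged over the units can do this. However, the smoothed weight is convex in the parameter, and the EL criterion is linear in it when applied to the odds weights. These two facts give a convex program. We determine when the program is exact, bound its error and its cost, and show that the problem becomes computationally hard on the boundary of the exactness condition. The condition involves only conditional means. To our knowledge, neither a polynomial-time guarantee nor a hardness result has been available for this model with several outcomes and no outcome model.

Relaxing convex equations and maximizing a linear function is the idea behind PhaseMax \citep{gold} and anchored regression \citep{bahmani}, and our hull condition is the analogue of their cone condition. \citet{bahmani} assume that the convex functions are known, and their error bound is proportional to the average absolute noise in the equations. Here the functions are unknown conditional expectations, and the noise in each unit's equation does not vanish. We therefore aggregate the equations with squared benchmarks. Squared polynomial densities were used in optimization by \citet{lasserre}, and \citet{deklerk} related them to zeros of orthogonal polynomials.

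Section 2 gives the setup. The convex program and its geometry are presented in Section 3, and estimation is studied in Section 4. Section 5 contains examples. The hardness result is stated in Section 6, and a semiparametric model is treated in Section 7. Section 8 concludes. The main proofs are collected in the Appendix.

\section{Basic setup}

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,\delta)$, where $Y$ may be a vector. The value $x_i$ is known for every unit, while $y_i$ is known only in the voluntary sample $S=\{i:\delta_i=1\}$, of size $n$. Write $P_0,E_0$ and $P_1,E_1$ for probability and expectation given $\delta=0$ and $\delta=1$. For a known function $h=h(x,y)\in\mathbb R^q$ and $\phi=(\alpha,\gamma')'$, the PS model is
\begin{equation}\label{model}
P(\delta=1\mid X=x,Y=y)=\pi(x,y;\phi_0),\qquad
\pi(x,y;\phi)=\frac{1}{1+\exp\{\alpha+\gamma'h(x,y)\}}.
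\end{equation}
The model in Section 5 of \citet{km} has $h=(x_1,y)'$, with the opposite sign convention. The true odds $O=\exp(\alpha_0+\gamma_0'h)$ satisfy
\begin{equation}\label{tilt}
E\{\delta O f(X,Y)\}=E\{(1-\delta)f(X,Y)\}
\end{equation}
for every nonnegative or integrable $f$.

We call $\gamma$ \emph{compatible} if, for some $\alpha$, which is then unique,
\begin{equation}\label{compat}
E\{\delta\exp(\alpha+\gamma'h)\mid X\}=E(1-\delta\mid X)\quad\text{almost surely}.
\end{equation}
In that case, multiplying the volunteers' sub-probability by $\exp(\alpha+\gamma'h)$ defines a sub-probability for the nonvolunteers. The resulting law $P^\gamma$ satisfies the model and gives the same observed data. Thus the compatible values are exactly those that the data cannot distinguish from $\gamma_0$.

The calibration estimator solves
\begin{equation}\label{cal}
\hat U(\phi)\equiv\frac1N\sum_{i=1}^N\left\{\frac{\delta_i}{\pi(x_i,y_i;\phi)}-1\right\}b(x_i)=0
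\end{equation}
for some $b(x)\in\mathbb R^{q+1}$. The asymmetry of its Jacobian cannot be removed by a better choice of estimating function. Suppose that $\delta\ell_1(x,y;\phi)+(1-\delta)\ell_0(x;\phi)$ is a twice continuously differentiable loss whose expectation is stationary at the true parameter, for every parameter and every law of $(X,Y)$. Point masses give
\[
\nabla\ell_1=-\exp(\alpha+\gamma'h)\nabla\ell_0 .
\]
Symmetry of the Hessians then forces $\nabla\ell_0(x;\phi)$ to be parallel to $(1,h(x,y)')'$ for every $y$. If $h(x,\cdot)$ is not constant, both gradients vanish. This is an instance of Osband's principle \citep{fissler}. A useful criterion must therefore be something other than an average of unit-level losses.

\section{A convex empirical likelihood method}

Consider the smoothed weight $\omega(x;\phi)=E_1\{\pi(X,Y;\phi)^{-1}\mid X=x\}$. Equation \eqref{compat} says that $\omega(X;\phi)=1/P(\delta=1\mid X)$. Since $\omega$ is convex in $\phi$, replacing this equality by $\le$ defines a convex set. On that set, the weighted sample overstates no nonnegative benchmark.

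Choose a vector $v=v(x)\in\mathbb R^d$, such as cell indicators or monomials, and use all the benchmarks $(a'v)^2$, $a\in\mathbb R^d$. We propose to
\begin{equation}\label{prog}
\text{maximize}\quad \alpha+\hat c'\gamma\qquad\text{subject to}\quad
\sum_{i\in S}\frac{v_iv_i'}{\pi(x_i,y_i;\phi)}\preceq\sum_{i=1}^Nv_iv_i',
\end{equation}
where $\preceq$ is the positive semidefinite order. The \emph{anchor} $\hat c$ is a pilot guess of $\mu_0=E_0h$, and it need not be consistent. With $\hat c=n^{-1}\sum_{i\in S}h_i$, the objective is equivalent to the EL criterion $\sum_{i\in S}\log p_i$, where $p_i=\exp(\alpha+\gamma'h_i)/(N-n)$ is the weight with which unit $i$ represents the nonvolunteers. Another choice of $\hat c$ is an estimate of $\mu_0$ computed under ignorability.

To eliminate $\alpha$, define
\[
\hat\lambda(a;\gamma)=\frac{\sum_{i\in S}\exp(\gamma'h_i)(a'v_i)^2}{\sum_{i\notin S}(a'v_i)^2},
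\qquad \hat\Psi(\gamma)=\log\max_{a\ne0}\hat\lambda(a;\gamma).
\]
Then \eqref{prog} amounts to setting $\alpha=-\hat\Psi(\gamma)$ and minimizing
\[
\hat G(\gamma)=\hat\Psi(\gamma)-\hat c'\gamma .
\]
The function $\hat\Psi$ is the logarithm of a largest generalized eigenvalue. It is convex, being a maximum of log-sum-exp functions. Let $\Psi$ and $G(\gamma)=\Psi(\gamma)-c'\gamma$ be the population versions, with expectations in place of sums and a fixed anchor $c$.

We assume throughout that $M=E\{(1-\delta)vv'\}$ is finite and positive definite and that $E_0\{(1+\|v\|^2)\|h\|\}<\infty$. Define
\[
m_a=\frac{E_0\{(a'v)^2h\}}{E_0\{(a'v)^2\}},\qquad
K_v=\operatorname{conv}\{m_a:a\ne0\},\qquad
\kappa(c)=\min_{\|u\|=1}\max_{a\ne0}u'(m_a-c).
\]
The set $K_v$ is compact. The \emph{margin} $\kappa(c)$ is positive in its interior, zero on its boundary and negative outside it. Also let $m(X)=E_0(h\mid X)$, and let $K$ be the closed convex hull of the support of $m(X)$. We always have $K_v\subset K$, with equality when $X$ takes finitely many values and $v$ consists of their indicators.

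\begin{result}\label{exact}
Assume model \eqref{model}.

(a) For every $\gamma$,
\begin{equation}\label{sharp}
G(\gamma)\ge G(\gamma_0)+\kappa(c)\|\gamma-\gamma_0\| .
\end{equation}
Hence, if $\kappa(c)>0$, then $\gamma_0$ is the unique minimizer of $G$, and $\alpha_0=-\Psi(\gamma_0)$.

(b) If $\kappa(c)<0$ and $E_0\{\|v\|^2\exp(t_0\|h\|)\}<\infty$ for some $t_0>0$, then $\gamma_0$ does not minimize $G$.

(c) Let $v^{(1)},v^{(2)},\dots$ have increasing spans whose union is dense in $L^2\{(1+\|m(X)\|)\,dP_0\}$, as a space of functions of $X$. If $c$ is in the interior of $K$, then $\kappa(c)>0$ for $v=v^{(k)}$ and all large $k$.

(d) If $v$ spans the constants and $E_0\{v\,(1,h')\}$ has rank $q+1$, then $\kappa(\mu_0)>0$.
\end{result}

A proof is given in Appendix A. For $h=Y$ scalar, cell indicators and the EL anchor, the condition in (a) reads
\[
\min_xE_0(Y\mid X=x)<E_1(Y)<\max_xE_0(Y\mid X=x).
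\]
That is, the nonvolunteers have a higher mean than the volunteers as a whole in one cell, and a lower mean in another. In general, the program removes the bias of the pilot completely, provided that this bias is smaller than the variation in $m(X)$. By (d), the usual rank condition for \eqref{cal} guarantees that some bias can be tolerated.

The hull $K$ also organizes the multiple solutions of \eqref{compat}. For compatible $\gamma$, let $K^\gamma$ be this hull computed under $P^\gamma$.

\begin{result}\label{count}
(a) Let $\gamma\ne\gamma^*$ be compatible, with intercepts $\alpha$ and $\alpha^*$, and let $h$ be integrable under $P^\gamma$. Then
\[
K^\gamma\subset\{z:(\gamma^*-\gamma)'z\le\alpha-\alpha^*\}.
\]
In particular, if $K=\mathbb R^q$, then $\gamma_0$ is the only compatible value.

(b) Let $h$ be bounded, and let $H$ be the convex hull of its support among the volunteers. The sets $K^\gamma$ have disjoint interiors, and
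\begin{equation}\label{vol}
\sum_{\gamma\ \mathrm{compatible}}\operatorname{vol}(K^\gamma)\le\operatorname{vol}(H).
\end{equation}

(c) For $q=1$ and every $k\ge1$, there are laws with $H=[0,k]$ and $k$ compatible values whose hulls are arbitrarily close to $[0,1],\dots,[k-1,k]$.
\end{result}

A proof is given in Appendix B. For one bounded outcome, at most $|H|/s$ compatible values can make the nonvolunteers' means range over an interval of length $s$ or more, and (c) shows that this count is attained. The anchor selects the one compatible value whose hull surrounds it.

\section{Estimation and final weights}

Write $\tilde h=(1,h')'$ and $\pi_i=\pi(x_i,y_i;\phi_0)$.

\begin{result}\label{est}
Suppose that $\kappa=\kappa(c)>0$.

(a) Let $\hat c\to c$ in probability and $E\{(1+\delta O^2)\|v\|^4\}<\infty$. Then \eqref{prog} has a solution with probability tending to one, and any solution satisfies $\hat\phi-\phi_0=O_p(N^{-1/2})$.

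(b) Suppose that $O\le B$ with $B\ge1$, $v'M^{-1}v\le L$ and $\|h-c\|\le R$ almost surely. For $0<\epsilon<1$, assume that
\[
\tau\equiv\left[\frac{3BL\log\{(q+5)d/\epsilon\}}{N}\right]^{1/2}\le\frac{\kappa}{4R}.
\]
With probability at least $1-\epsilon$, the following holds for every $\hat c$ with $\|\hat c-c\|\le\kappa/10$ and every $\eta\ge0$. Any $\hat\gamma$ with $\hat G(\hat\gamma)\le\hat G(\gamma_0)+\eta$ satisfies
\begin{equation}\label{bound}
\|\hat\gamma-\gamma_0\|\le(9\tau+2\eta)/\kappa .
\end{equation}
If $\|\gamma_0\|\le\Gamma$ and $\eta>0$, subgradient descent from zero finds such a point in $\lceil(2R\Gamma/\eta)^2\rceil$ steps. Each step requires one generalized eigenproblem of order $d$.

(c) In addition to the conditions of (a), suppose that $J=E\{(1-\delta)b\tilde h'\}$ is nonsingular, that $E\{(1+\delta O^2)\|b\|^2\}<\infty$, and that $E_0\{(\|b\|+\|Y\|)\exp(t_0\|h\|)\}<\infty$ for some $t_0>0$. Let $\tilde\phi$ be one Newton step for \eqref{cal} from $\hat\phi$. Then $\tilde\phi-\phi_0=-J^{-1}\hat U(\phi_0)+o_p(N^{-1/2})$, and
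\begin{equation}\label{lin}
\frac1N\sum_{i\in S}\frac{y_i}{\pi(x_i,y_i;\tilde\phi)}
=\frac1N\sum_{i=1}^N\left\{Cb_i+\frac{\delta_i}{\pi_i}(y_i-Cb_i)\right\}+o_p(N^{-1/2}),
\end{equation}
where $C=E\{(1-\delta)Y\tilde h'\}J^{-1}$.
\end{result}

A proof is given in Appendix C. Part (a) needs no compact parameter space and no moment condition away from $\phi_0$. In part (b), the error of the anchor does not enter \eqref{bound}, and the dimensions may grow. If $d$ and $L$ are of order $q$, while $B$ and $1/\kappa$ are bounded, the error is of order $(q\log q/N)^{1/2}$. Formula \eqref{lin} is the linearization that \citet{km} obtain for a consistent root of \eqref{cal}. The program supplies an estimator with this expansion even when \eqref{cal} has other roots.

A good pilot is not needed when only $r$ coordinates of $h$ involve $y$ and $r$ is small. The other coordinates of $\mu_0$ are estimated directly from the nonvolunteers. A grid of order $\{R/\kappa(\mu_0)\}^r$ anchors for the remaining coordinates then contains a point to which (b) applies, with $c=\mu_0$. For $h=(x_1,y)'$ and bounded data, the rank condition alone therefore ensures that a one-dimensional list of convex programs contains an estimate satisfying \eqref{bound}.

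\section{Illustrative examples}

First, let $X$ be binary and $h=Y$. Suppose that the nonvolunteers have $Y\sim N(0,1)$ when $X=0$ and $Y\sim N(1,2)$ when $X=1$. Both completeness and the monotone likelihood ratio fail. The value $\gamma_0+\Delta$ is compatible exactly when $\Delta^2/2=\Delta+\Delta^2$, so the population calibration equations have two roots, $\gamma_0$ and $\gamma_0-2$. Their hulls are $[0,1]$ and $[-3,-2]$. The population EL program returns $\gamma_0$ whenever $0<E_1(Y)<1$, which holds for all sufficiently small $|\gamma_0|$.

Next, suppose that $X\sim N(0,I_p)$ among the nonvolunteers and that $m(X)=\mu_0+AX$, where $A$ has rank $q$. Let $v$ consist of the monomials of degree at most $k$, and let $\xi_k$ be the largest zero of the Hermite polynomial $\mathrm{He}_{k+1}$. Then
\begin{equation}\label{herm}
K_v=\{\mu_0+Az:\|z\|\le\xi_k\}.
\end{equation}
To see this, compare support functions. By rotation invariance, it suffices to show that the maximum of $E_0(f^2X_1)/E_0(f^2)$ over polynomials of degree at most $k$ is $\xi_k$. Expanding $f$ in orthonormal polynomials of $X_2,\dots,X_p$ reduces the problem to $p=1$. Gauss--Hermite quadrature with $k+1$ nodes is exact for $f^2$ and $f^2X_1$, so the ratio is a weighted mean of the nodes. It equals $\xi_k$ when $f$ vanishes at the other $k$ nodes.

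We have $\xi_1=1$, $\xi_2=\sqrt3$ and $\xi_3\approx2.33$. Taking $f$ to be the sum of the orthonormal Hermite polynomials of degrees $k-1$ and $k$ shows that $\xi_k\ge\sqrt k$. Define the standardized bias of the pilot by
\[
\nu^2=(c-\mu_0)'(AA')^{-1}(c-\mu_0).
\]
The program is exact if $\nu<\xi_k$, and this threshold does not depend on $p$ or $q$. Any degree $k>\nu^2$ is enough.

For instance, let $h=(x_1,y)'$, and let $Y$ given $X$ be $N(\beta_0+\beta_1x_1+\beta_2x_2,\sigma^2)$ among the volunteers. If $\gamma_y$ is the coefficient of $y$, the ignorable anchor $c=E_0\{E_1(h\mid X)\}$ has
\[
\nu=|\gamma_y|\,\sigma^2/|\beta_2| .
\]
The choice $v=(1,x_1,x_2)'$ suffices whenever this ratio is less than one.

Finally, consider the two simulation designs of \citet{km}. There $X$ is bivariate normal, $Y=\mu(X)+e$ with independent $e\sim N(0,1)$, and $\operatorname{logit}\pi=-2+x_1+y/2$. Stein's identity gives
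\[
E_0(e\mid X)=-\frac{E\{\pi(1-\pi)\mid X\}}{2E(1-\pi\mid X)}\in(-1/2,0).
\]
In the first design $\mu(x)=x_1+x_2-4$, so $K=\mathbb R^2$. In the second design $\mu(x)=(x_1+x_2-5)^2/2-1.5$, so $K\supset\mathbb R\times[-1.5,\infty)$, while $E_1(Y)>-1.5$ because $E_1(e)>0$. In both designs the EL anchor is interior to $K$. Polynomials are dense because the measure in Result \ref{exact}(c) has exponential moments. Hence the program is exact at some finite degree.

\section{Limits of efficient computation}

We now ask whether another algorithm could do without the margin. Suppose that the law of the observed data is given exactly, as a table of integer counts with total $T$. Let $\mathcal T$ be the class of tables with the following properties:
\begin{itemize}
\item $h=Y\in\mathbb Z^q$ and $\|Y\|\le3$;
\item model \eqref{model} holds with $1/3\le\pi\le2/3$ and $\|\gamma_0\|_\infty\le1$;
\item $\gamma_0$ is the only compatible value;
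\item the rank condition of Result \ref{exact}(d) holds for the cell indicators $v$.
\end{itemize}
Take $c=E_1(Y)$. If $\kappa(c)>0$, we can sample from the table and apply Result \ref{est}(b) with $B=2$, $L=T$, $R=6$ and $\Gamma=\sqrt q$. This recovers $\gamma_0$ to any fixed accuracy in time polynomial in $T$, $q$ and $1/\kappa(c)$.

\begin{result}\label{hard}
Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized algorithm running in time polynomial in $T$ and $q$ that, for every table in $\mathcal T$ with $\kappa(c)\ge0$, returns $\gamma_0$ to within $1/2$ in each coordinate with probability at least $2/3$. The same is true for returning $E(Y)$ to within $1/T$ in each coordinate.
\end{result}

A proof is given in Appendix D. The obstacle is computational, since polynomially many draws determine a table with known total exactly, with high probability. Thus identification, full rank and strong overlap together do not make the model tractable. Moreover, the strict inequality in Result \ref{exact}(a) cannot be weakened, for this program or for any other polynomial-time method.

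\section{Extension to a semiparametric PS model}

Let $X=(X_1,Z)$, where $Z$ takes finitely many values, each with positive probability given $X_1$. Following \citet{kimyu} and \citet{shao}, suppose that $O=\exp\{g(X_1)+\gamma_0'h\}$ with $g$ unspecified. Assume that $g(X_1)$ and $\max_z\|m(X_1,z)\|$ are integrable under $P_0$. Define
\[
F(x;\gamma)=\log\frac{E\{\delta\exp(\gamma'h)\mid X=x\}}{P(\delta=0\mid X=x)},\qquad
G^*(\gamma)=E_0\{\max_zF(X_1,z;\gamma)\}-c'\gamma .
\]
The function $G^*$ is convex and depends only on the law of the observed data.

With $\Delta=\gamma-\gamma_0$, identity \eqref{tilt} and Jensen's inequality give
\[
F(x;\gamma)=-g(x_1)+\log E_0\{\exp(\Delta'h)\mid X=x\}\ge-g(x_1)+\Delta'm(x),
\]
with equality at $\Delta=0$. Maximizing over $z$ and averaging, we obtain
\[
G^*(\gamma)\ge G^*(\gamma_0)+\kappa^*\|\gamma-\gamma_0\|,\qquad
\kappa^*=\min_{\|u\|=1}E_0\left[\max_zu'\{m(X_1,z)-c\}\right].
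\]
If $\kappa^*>0$, then $\gamma_0$ is the unique minimizer of $G^*$ and $g(x_1)=-F(x;\gamma_0)$. For $h=Y$ scalar, the condition is
\[
E_0\{\min_zm(X_1,z)\}<c<E_0\{\max_zm(X_1,z)\}.
\]
It can hold with a binary instrument and a continuous outcome, where the completeness assumed by \citet{lee} is impossible. We do not study the sample version of $G^*$.

\section{Concluding remarks}

A nonignorable logistic PS model can be fitted by one convex program when the pilot value lies inside the hull of the nonvolunteers' means. The program needs the sample and the population total of $vv'$, and it uses no outcome model. One Newton step then recovers the usual linearization. On the boundary of the hull, the problem is intractable in the worst case.

The hull condition is an assumption about the nonvolunteers. If it fails, the program may return a value that violates \eqref{compat}, which the data can reveal. It may instead return another compatible value, which the data cannot refute, and it is then sensible to report the solutions from several anchors. We have not examined finite-sample performance by simulation. We also leave open whether the exponent $k$ of order $\nu^2$ in the Gaussian example of Section 5 is necessary for methods that use no outcome model.

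\section*{Appendix}

\subsection*{A. Proof of Result \ref{exact}}

Let $E_a$ denote expectation under $P_0$ reweighted by $(a'v)^2$, so that $m_a=E_ah$. Put $\Delta=\gamma-\gamma_0$. By \eqref{tilt},
\[
\frac{E\{\delta\exp(\gamma'h)(a'v)^2\}}{E\{(1-\delta)(a'v)^2\}}=\exp(-\alpha_0)\,E_a\exp(\Delta'h).
\]
Thus $\Psi(\gamma_0)=-\alpha_0$ and
\begin{equation}\label{diff}
G(\gamma)-G(\gamma_0)=\log\sup_{a\ne0}E_a\exp\{\Delta'(h-c)\}.
\end{equation}
By Jensen's inequality, the right side is at least $\max_a\Delta'(m_a-c)\ge\kappa(c)\|\Delta\|$. This proves (a).

For (b), choose a unit vector $u$ with $\max_au'(m_a-c)=\kappa(c)<0$. Use $e^s\le1+s+s^2e^{|s|}/2$, and note that $(a'v)^2/E_0(a'v)^2$ is at most a constant times $\|v\|^2$, uniformly in $a$. For $0<t\le t_0/2$ and some finite $C_0$, it follows that
\[
\sup_aE_a\exp\{tu'(h-c)\}\le1+t\kappa(c)+C_0t^2 .
\]
The right side is less than one for small $t$. By \eqref{diff}, $G(\gamma_0+tu)<G(\gamma_0)$.

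For (c), fix a unit vector $u$. Since $c$ is interior to $K$, the event $\{u'(m(X)-c)>0\}$ has positive $P_0$-probability. The map
\[
f\mapsto E_0\{f(X)^2u'(m(X)-c)\}
\]
is continuous on the given $L^2$ space and positive at the indicator of that event. It is therefore positive at some $f=a'v^{(k)}$, which means that $u'(m_a-c)>0$. The same inequality holds for all unit vectors near $u$. Finitely many such neighbourhoods cover the unit sphere, and the spans increase. Hence $\kappa(c)>0$ for all large $k$.

For (d), fix a unit vector $u$. The rank condition gives $w=E_0\{v\,u'(h-\mu_0)\}\ne0$. The function $f=1+tw'v$ is in the span of $v$, and
\[
E_0\{f^2u'(h-\mu_0)\}=2t\|w\|^2+O(t^2),
\]
which is positive for small $t>0$. Thus $\max_au'(m_a-\mu_0)>0$. This maximum is continuous in $u$, so $\kappa(\mu_0)>0$.

\subsection*{B. Proof of Result \ref{count}}

Both $\gamma$ and $\gamma^*$ satisfy \eqref{compat}. By the definition of $P^\gamma$,
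\[
E^\gamma\left[\exp\{\alpha^*-\alpha+(\gamma^*-\gamma)'h\}\mid X,\delta=0\right]=1\quad\text{almost surely}.
\]
Jensen's inequality gives $(\gamma^*-\gamma)'E^\gamma(h\mid X,\delta=0)\le\alpha-\alpha^*$, which proves (a). Exchanging $\gamma$ and $\gamma^*$ places $K^{\gamma^*}$ in the opposite half-space. Every $K^\gamma$ is contained in $H$, so (b) follows.

For (c), we adapt the standard example for the sharpness of Descartes' rule of signs. Let $h=Y\in\{0,\dots,k\}$ and $X\in\{0,1\}$, and take $t>1$. Give the volunteers mass proportional to $t^{-j^2}$ at $(X,Y)=(j\bmod2,\,j)$, and give the nonvolunteers equal mass at the two values of $X$. Then $\gamma=2s\log t$ is compatible exactly when
\[
\sum_{j\ \mathrm{even}}t^{-(j-s)^2}=\sum_{j\ \mathrm{odd}}t^{-(j-s)^2}.
\]
Fix $l\in\{1,\dots,k\}$ and let $s\in[l-3/4,\,l-1/4]$. As $t\to\infty$, the terms $j=l-1$ and $j=l$ dominate their respective sums, uniformly in $s$. The first is the larger at the left endpoint and the second at the right endpoint, by a factor $t^{1/2}$. For large $t$, the equation therefore has a root in the interval. At this root, the nonvolunteers' means in the two cells tend to $l-1$ and $l$.

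\subsection*{C. Proof of Result \ref{est}}

We begin with a deterministic inequality. Write $O_i=\exp(\alpha_0+\gamma_0'h_i)$, and suppose that
\[
\hat A_0=\frac1N\sum_{i\notin S}v_iv_i',\qquad \hat A_1=\frac1N\sum_{i\in S}O_iv_iv_i'
\]
are positive definite. Define
\[
\hat\rho=\log\frac{\max_a\hat\lambda(a;\gamma_0)}{\min_a\hat\lambda(a;\gamma_0)},\qquad
\hat m_a=\frac{\sum_{i\in S}O_i(a'v_i)^2h_i}{\sum_{i\in S}O_i(a'v_i)^2},\qquad
\hat\kappa=\min_{\|u\|=1}\max_au'(\hat m_a-\hat c).
\]
With $\Delta=\gamma-\gamma_0$, Jensen's inequality gives, for every $a\ne0$,
\begin{equation}\label{jen}
\hat\Psi(\gamma)\ge\log\hat\lambda(a;\gamma_0)+\hat m_a'\Delta\ge\hat\Psi(\gamma_0)-\hat\rho+\hat m_a'\Delta .
\end{equation}
Subtracting $\hat c'\gamma$ and maximizing over $a$, we obtain
\begin{equation}\label{det}
\hat G(\gamma)\ge\hat G(\gamma_0)-\hat\rho+\hat\kappa\|\Delta\| .
\end{equation}
If $\hat\kappa>0$, then $\hat G$ is coercive and has a minimizer. Moreover, $\hat G(\hat\gamma)\le\hat G(\gamma_0)+\eta$ implies $\|\hat\gamma-\gamma_0\|\le(\hat\rho+\eta)/\hat\kappa$.

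For (a), both $\hat A_0$ and $\hat A_1$ have mean $M$ by \eqref{tilt}, and both equal $M+O_p(N^{-1/2})$. Since $\exp(\alpha_0)\hat\lambda(a;\gamma_0)=a'\hat A_1a/a'\hat A_0a$, both $\hat\rho$ and $\hat\Psi(\gamma_0)+\alpha_0$ are $O_p(N^{-1/2})$. The law of large numbers, applied to finitely many matrices, gives $\hat m_a\to m_a$ uniformly in $a$. Thus $\hat\kappa\to\kappa$ in probability, and $\hat\Delta=\hat\gamma-\gamma_0=O_p(N^{-1/2})$. By \eqref{jen} and the optimality of $\hat\gamma$,
\[
-\hat\rho+\hat m_a'\hat\Delta\le\hat\Psi(\hat\gamma)-\hat\Psi(\gamma_0)\le\hat c'\hat\Delta .
\]
It follows that $\hat\alpha-\alpha_0=O_p(N^{-1/2})$.

For (b), the program is unchanged by a nonsingular linear transformation of $v$, so we may take $M=I$. We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. It states that, for independent centered $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le\Lambda$,
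\[
P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\left(\frac{-t^2/2}{V+\Lambda t/3}\right),
\]
where $V=\max\{\|\sum_iEZ_iZ_i'\|,\|\sum_iEZ_i'Z_i\|\}$. We apply it, after centering, to
\[
(1-\delta)vv',\qquad \delta Ovv',\qquad R^{-1}\delta O\{(h-c)\otimes v\}v'.
\]
Each of these matrices $Z$ has norm at most $BL$ and satisfies $\|EZZ'\|\le BL$ and $\|EZ'Z\|\le BL$. For the third, this follows from
\[
ZZ'\preceq BL\,\delta O\,(I_q\otimes vv'),\qquad Z'Z\preceq BL\,\delta O\,vv',
\]
and the first two are similar. Hence we can take $\Lambda=2BL$ and $V\le NBL$.

Since $\kappa\le R$, we have $\tau\le1/4$. The probability that any of the three sample means differs from its expectation by more than $\tau$ in norm is therefore at most
\[
(q+5)d\exp\{-N\tau^2/(3BL)\}=\epsilon .
\]
Outside this event, the eigenvalues of $\hat A_0$ and $\hat A_1$ lie in $[1-\tau,1+\tau]$, so
\[
\hat\rho\le2\log\frac{1+\tau}{1-\tau}\le4.5\tau .
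\]
Given a unit vector $u$, choose a unit vector $a$ with $u'(m_a-c)\ge\kappa$. Multiplying the third sample mean by $(u\otimes a)'$ on the left and by $a$ on the right gives
\[
\frac1N\sum_{i\in S}O_i(a'v_i)^2u'(h_i-c)\ge\kappa-R\tau\ge\frac{3\kappa}4 .
\]
Dividing by $a'\hat A_1a\le5/4$ yields $u'(\hat m_a-c)\ge3\kappa/5$. Thus $\hat\kappa\ge\kappa/2$, and \eqref{bound} follows from \eqref{det}.

To bound the cost, let $a$ maximize $\hat\lambda(\cdot\,;\gamma)$. The mean of $h_i-\hat c$ over $S$, with weights proportional to $\exp(\gamma'h_i)(a'v_i)^2$, is a subgradient of $\hat G$ at $\gamma$. Its norm is at most $2R$. With step size $s$, the iterates satisfy
\[
\|\gamma^{(j+1)}-\gamma_0\|^2\le\|\gamma^{(j)}-\gamma_0\|^2-2s\{\hat G(\gamma^{(j)})-\hat G(\gamma_0)\}+4s^2R^2 .
\]
Summing over $k$ steps with $s=\Gamma/(2R\sqrt k)$ shows that the best iterate has $\hat G\le\hat G(\gamma_0)+2R\Gamma/\sqrt k$.

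For (c), the exponential moment condition and \eqref{tilt} give integrable envelopes for $\delta\exp(\phi'\tilde h)b\tilde h'$ and $\delta\exp(\phi'\tilde h)Y\tilde h'$ near $\phi_0$. Their sample means therefore converge to $J$ and $E\{(1-\delta)Y\tilde h'\}$, uniformly over shrinking neighbourhoods of $\phi_0$. Consequently,
\[
\tilde\phi-\phi_0=\hat\phi-\phi_0-\{J+o_p(1)\}^{-1}\big[\hat U(\phi_0)+\{J+o_p(1)\}(\hat\phi-\phi_0)\big].
\]
Both $\hat U(\phi_0)$ and $\hat\phi-\phi_0$ are $O_p(N^{-1/2})$, so the right side equals $-J^{-1}\hat U(\phi_0)+o_p(N^{-1/2})$. Expanding the left side of \eqref{lin} about $\phi_0$ gives $N^{-1}\sum_{i\in S}y_i/\pi_i-C\hat U(\phi_0)+o_p(N^{-1/2})$, as claimed.

\subsection*{D. Proof of Result \ref{hard}}

By the theorem of \citet{valiant}, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying input of every Boolean circuit that has exactly one. Take such a circuit, built from AND and NOT gates. Introduce a variable $s_j\in\{-1,1\}$ for each input and each gate, with $1$ meaning true, and one auxiliary variable for each AND gate. Impose the following equations:
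\begin{itemize}
\item $s_i+s_k=0$ for a NOT gate with input $i$ and output $k$;
\item $s_i+s_j-2s_k-s_l=1$ for an AND gate with inputs $i,j$, output $k$ and auxiliary variable $l$;
\item $s_k=1$ for the output $k$ of the circuit.
\end{itemize}
The AND equation forces $(s_k,s_l)$ to be $(1,-1)$, $(-1,1)$ or $(-1,-1)$ when two, one or none of its inputs are true. Hence the system has exactly one solution $s\in\{-1,1\}^q$. Write it as $w_t's=r_t$, where $w_t\in\mathbb Z^q$, $\|w_t\|\le3$ and $r_t\in\{0,1\}$.

Let $\mathbf e_j$ be the coordinate vectors, and form the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Cell of $X$ & Volunteers & Nonvolunteers\\
\hline
$0$ & 2 with $Y=0$ & $2$\\
$j=1,\dots,q$ & 2 with $Y=\mathbf e_j$ and 2 with $Y=-\mathbf e_j$ & $5$\\
$(t,+)$ & 2 with $Y=w_t$ & $2^{1+r_t}$\\
$(t,-)$ & 2 with $Y=-w_t$ & $2^{1-r_t}$\\
\hline
\end{tabular}
\end{center}
Its total $T$ is linear in the size of the circuit.

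In \eqref{compat}, cell $0$ forces $\alpha=0$. Cell $j$ then forces $e^{\gamma_j}+e^{-\gamma_j}=5/2$, that is, $\gamma_j=\pm\log2$. The cells $(t,\pm)$ force $w_t'\gamma=r_t\log2$. The only compatible value is thus $\gamma_0=s\log2$, and the odds lie between $1/2$ and $2$.

We have $m(0)=0$ and $m(j)=(3/5)s_j\mathbf e_j$, so the rank condition holds and the table belongs to $\mathcal T$. By symmetry, $c=E_1(Y)=0=m(0)\in K_v$, so $\kappa(c)\ge0$.

Since $\log2>1/2$, an estimate of $\gamma_0$ within $1/2$ in each coordinate reveals $s$. Also,
\[
T\,E(Y)=3s+3\sum_tr_tw_t ,
\]
so an estimate of $E(Y)$ within $1/T$ reveals $s$ as well. Either algorithm would find the satisfying input, which proves the result.

\end{document}
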